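# Hiring as if the Crowd were Known: Instance-Optimal Bounded Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

An employer who crowdsources expert work often has more applicants than the budget can evaluate. Regret guarantees for the bounded multi-armed bandit (MAB), the standard model of this problem, are then vacuous, because no algorithm can approach an optimum that knows each worker's quality. We show that it is nevertheless possible to approach, on every instance, the best utility that *can* be achieved there. Our benchmark is the optimal adaptive policy that knows all the workers' rating distributions, but not which belongs to whom. Suppose that there are $N$ workers, the budget is $B$, each worker can be paid at most $L$, and work is rated on a scale with $m$ grades. For $m\ge4$, we prove that the minimax regret against this benchmark is, up to logarithmic factors and away from degenerate parameter values,

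$$\min\left\{\sqrt{NB},\ \ B\,(L/B)^{\frac1{m-2}},\ \ \sqrt B\,L^{\frac{m-2}4}\right\}.$$

For $m\le4$ and $N\ge B$, it is $\sqrt{LB}$. Thus, task limits remove the polynomial dependence on the number of arms, and the rate changes between four grades and five. The upper bound is attained in polynomial time, assumes nothing about the workers' qualities, and extends to several classes of costs and limits.

*Keywords:* Crowdsourcing, multi-armed bandits, budget limitation, instance optimality, compound decisions

## 1. Introduction

Online labour markets give employers access to very many experts, most of whom have no track record. Tran-Thanh, Stein, Rogers and Jennings [21] asked how a fixed budget should be spent on such workers when each accepts only a limited number of tasks. They formalised the question as the *bounded MAB*, and proved an $O(B^{2/3})$ regret bound against an optimum that knows every worker's quality.

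However, this guarantee requires a budget that pays for testing every applicant, and their experiments show performance falling as the number of applicants grows. Better algorithms reduce the regret to about $\sqrt{NB}$, but this is still vacuous for $N\ge B$. Part of the loss is unavoidable, since good workers have to be found. The clairvoyant optimum cannot tell us how large that part is, or whether a given algorithm loses more.

We therefore compare with an *informed employer*, who knows the exact composition of the pool and acts optimally, but does not know who is who. This employer does at least as well as any algorithm that ignores the workers' names, including one designed for the pool at hand. It also does at least as well as the Bayes-optimal policy for any population from which the applicants are drawn.

Competing with it raises three challenges. First, the best way to screen a worker depends on an arbitrary unknown distribution, which is observed only through the screening itself. Second, the informed employer can interleave workers, and can use what it learns about some to draw conclusions about the others. Third, either the budget or the pool may run out first.

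In addressing these challenges, we make the following contributions:

- We give a polynomial-time algorithm whose regret against the informed employer depends on $N$ only logarithmically (Theorem 1). The regret is $o(B)$ once no worker can absorb more than an inverse polylogarithmic fraction of the budget. To our knowledge, no such guarantee was known for bandits with arbitrarily many arms and arbitrary means.
- We prove that the informed employer gains little over one who applies the same stopping rule to each worker in turn (Lemma 6). This is a version of the Hannan–Robbins theorem [14] for adaptive sampling.
- We prove matching lower bounds (Theorems 8 and 9). For the five-star ratings used in [21], a large pool and $B\le L^{5/2}$, the optimal regret is $B^{2/3}L^{1/3}$ up to logarithms. For four stars it is $\sqrt{LB}$.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents the algorithm, Section 5 analyses it, and Section 6 proves the lower bounds. Section 7 concludes.

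## 2. Related Work

### 2.1. Crowdsourcing

After [21], Rangi and Franceschetti [17] obtained logarithmic regret for a fixed set of workers with task limits. Bounded MABs are also a special case of bandits with knapsacks [4] and, for unit costs, of rotting bandits [19]. These results use the clairvoyant benchmark and grow polynomially with $N$.

A second line of work optimises screening for a *known* population. Examples are hiring and retention [3], matching while learning [16] and mortal bandits [6]. Our relaxation to single-worker rules is standard in that setting (see, e.g., [11]).

### 2.2. Multi-Armed Bandits

Bandits with infinitely many arms are usually studied under assumptions on the proportion of near-optimal arms [5, 23]. Without pull limits, adapting to that proportion is impossible [8]. Optimality up to a relabelling of the instance has been studied for best-arm identification [7] and distribution estimation [22].

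We borrow several tools. These are optimism and the elliptical potential from linear bandits [1], variance-weighted regression [24], and local polynomial approximation of mixtures [12]. Our price search resembles noisy binary search with backtracking [9].

### 2.3. Compound Decisions

The comparison with an oracle who knows the parameters up to a permutation goes back to Robbins [18] and Hannan and Robbins [14]; see also [10]. Tang and Polyanskiy [20] and Han and Niles-Weed [13] bound the divergence between randomly permuted and independent samples. These are the closest precedents for Lemma 6, but their observations are fixed in advance. Adusumilli, Gu and Tao [2] study empirical Bayes estimation from adaptively collected data, without optimising the collection.

## 3. Model Description

### 3.1. Bounded Multi-Armed Bandits

Fix a rating scale $0\le v_1<\dots<v_m\le1$ with $m\ge2$. There are $N$ workers. Each has a public *class* $k\in\{1,\dots,K\}$, which determines a cost $c_k\ge1$ per task and a limit of $L_k\ge1$ tasks. Let $L=\max_kc_kL_k$.

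Each worker also has a hidden probability vector $\theta$ on the $m$ grades, with mean $\mu(\theta)=\sum_av_a\theta_a$. The worker's successive tasks receive independent ratings from $\theta$. The vectors are arbitrary, and may differ within a class. An algorithm buys tasks one at a time, observes their ratings, and spends at most $B\ge1$. Its *utility* is the sum of the ratings.

### 3.2. The Informed Employer

For a given pool, let $\mathrm{OPT}$ be the largest expected utility of any algorithm when the workers are listed in uniformly random order. The maximising algorithm may depend on the pool. The *regret* of an algorithm is $\mathrm{OPT}$ minus its expected utility.

If the workers are drawn independently from a population, their order is uniform given the pool. Hence the Bayes-optimal utility is at most $\mathbb E[\mathrm{OPT}]$.

Throughout, we write

$$d=\max\{2,m-2\},\qquad \gamma=\min\left\{\left(\frac{KL}B\right)^{1/d},\left(\frac{KL^{d/2}}B\right)^{1/2}\right\},\qquad \rho=\frac BN .$$

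Let $\Lambda=C_0\ln(2NB)$ for a large constant $C_0$. Constants may depend on the rating scale, and $\tilde O$ hides powers of $\Lambda$. A quantity is *negligible* if it is at most $(NB\Lambda)^{O(1)}e^{-\Lambda}$. For large $C_0$, all negligible terms below, and their square roots, contribute less than 1 in total. We omit them from displayed formulas.

A *rule* $\tau$ handles a single worker. It sees the class and decides, from that worker's ratings and private coins, when to stop buying tasks (possibly at once). Let $U(\tau)$ and $C(\tau)$ be its expected utility and cost on a uniformly random member of the pool. Put $V(\lambda)=\max_\tau(U-\lambda C)(\tau)$. Since $V(\lambda)=0$ for $\lambda\ge1$, linear programming duality gives a $\lambda^*\in[0,1]$ with

$$\nu:=\max\{U(\tau):C(\tau)\le\rho\}=\lambda^*\rho+V(\lambda^*). \tag{1}$$

## 4. The Trial-and-Hire Algorithm

We assume that $KL\le B$, since otherwise $\gamma>1$ and a regret of $\gamma B$ is trivial. We also assume that the budget cannot buy every available task. Thus $\sqrt{L/B}\le\gamma\le1$ and $\rho\le L$.

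The algorithm meets the workers in random order, one per round. It maintains a *price* $\lambda\in[0,1]$, which is the utility it demands per unit of money. We first describe its behaviour at a fixed price, and then how the price is set.

### 4.1. Trials

For a worker of class $k$, let $g=\mu(\theta)-\lambda c_k$. Let $s_j$ be the sum of the first $j$ ratings minus $\lambda c_kj$. The worker's *trial closes* at the first $j\ge1$ with

$$|s_j|\ge2\sqrt{\Lambda j}\qquad\text{or}\qquad j=\min\{L_k,\lceil\gamma^{-2}\rceil\}.$$

The worker is *accepted* if $s_j\ge2\sqrt{\Lambda j}$ at that moment. If $\lambda c_k\ge1$, the trial instead closes at $j=0$ without acceptance. Up to and including the closing time, $|s_j|\le3\sqrt{\Lambda j}$.

A rule is *local* if, whenever the trial closes, it buys all $L_k$ tasks from an accepted worker and dismisses any other. It may also end the trial early by dismissing the worker. What must be learnt is when to do so.

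Suppose that a trial ends with the vector $x$ of grade counts, after $|x|$ tasks. The class and $x$ determine the excess $s(x)$ and whether the worker is accepted. They therefore determine the total number of tasks $T(x)\in\{|x|,L_k\}$.

### 4.2. Cells and Prototypes

The *scales* are the powers of two $n<2\min\{L,\lceil\gamma^{-2}\rceil\}$. The $j$-th rating has scale $n$ if $n/2<j\le n$. Put $\varepsilon_n=11m\sqrt{\Lambda/n}$, and note that $\varepsilon_n\ge\gamma$.

A *cell* is a triple $Q=(k,n,q)$ with $q\in\mathbb Z^m$ for which some probability vector $\theta'$ satisfies

$$q_a=\left\lfloor\sqrt{n\theta'_a}\right\rfloor\ \text{ for all }a,\qquad |\mu(\theta')-\lambda c_k|\le5\sqrt{\Lambda/n}.$$

A count vector $x\ne0$ at which a trial can end belongs to the cell given by the class, the scale of $|x|$, and $\theta'=x/|x|$. A worker is *near* $Q$ if the class is $k$ and $|\sqrt{n\theta_a}-q_a|\le3\sqrt\Lambda$ for all $a$.

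For a cell, let $J_a=\{y\in\mathbb Z_{\ge0}:|\sqrt y-q_a|\le4\sqrt\Lambda\}$. Define a family $\mathcal F_a$ of nonnegative functions supported on $J_a$ as follows.

- If $q_a\le6\sqrt\Lambda$, take the indicators of the points of $J_a$.
- Otherwise, take $y\mapsto t_a^y(\max J_a-y)^i$ for $0\le i\le1000\Lambda$, where $t_a=(q_a+3\sqrt\Lambda)^2/n$.

A *prototype* $\kappa_z$ is a probability law on sequences of $n$ ratings. It gives a sequence with counts $y$ a probability proportional to $\prod_aF_a(y_a)$, for one choice of $F_a\in\mathcal F_a$. Choices that vanish on all sequences are discarded. A cell has $O(\Lambda^m)$ prototypes. We write $\kappa_z(x)$ for the probability of any one prefix with counts $x$.

### 4.3. Optimistic Screening

For $x$ in a cell of scale $n$ and $\zeta\in\{-1,1\}$, define

$$G(x,\zeta)=s(x)+(T(x)-|x|)\,\varepsilon_n\zeta,\qquad\text{so that}\quad |G(x,\zeta)|\le\varepsilon_nT(x). \tag{2}$$

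Each such $x$ gives the cell two *outcomes* $o=(k,x,\pm)$. Their payoffs and feature vectors are

$$\psi(o)=\pm\varepsilon_nT(x),\qquad \phi_{z,\zeta}(o)=\frac{\kappa_z(x)}2\left(1\pm\frac{G(x,\zeta)}{\varepsilon_nT(x)}\right).$$

Let $D=O(\Lambda^m)$ bound the dimension of $\phi$.

When a trial of class $k$ ends at $x$, let $\xi$ be the worker's final excess $s_{T(x)}$ divided by $\varepsilon_nT(x)$, clipped to $[-1,1]$. The algorithm records $Y(k,x,\pm)=(1\pm\xi)/2$, and $Y(o)=0$ for all other outcomes.

The *exposure* $\pi_\tau(o)$ of a local rule is a sum over the rating sequences with counts $x$. Each term is the probability that $\tau$, facing class $k$ and that sequence, ends the trial exactly there. Since $\kappa_z$ is a probability law,

$$\sum_{o\in Q}\pi_\tau(o)\phi_{z,\zeta}(o)\le1\qquad\text{for all }z,\zeta. \tag{3}$$

The algorithm keeps a separate regression for every price and cell. Outcomes with $\phi(o)=0$ are ignored. With $\beta=11D\Lambda^2$, and with $t'$ ranging over the earlier rounds at the current price, let

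$$A_t=I+\sum_{t'}\sum_{o\in Q}\frac{\pi_{\tau_{t'}}(o)\,\phi(o)\phi(o)^\top}{\sigma_{t'}(o)},\qquad \hat w_t=A_t^{-1}\sum_{t'}\sum_{o\in Q}\frac{Y_{t'}(o)\,\phi(o)}{\sigma_{t'}(o)},$$

$$\hat f_t(o)=\langle\hat w_t,\phi(o)\rangle,\qquad b_t(o)=\beta\|\phi(o)\|_{A_t^{-1}},\qquad \sigma_t(o)=\max\{\hat f_t(o),0\}+b_t(o).$$

In round $t$, it uses a local rule $\tau_t$ that maximises

$$\sum_o\pi_\tau(o)\left(\psi(o)\hat f_t(o)+|\psi(o)|\,b_t(o)\right). \tag{4}$$

This is a dynamic program over count vectors. The value of stopping at $x$ is the sum of the two bracketed terms for $x$ (zero for $x=0$). The value of continuing is the sum of the values of its $m$ successors. For fixed $m$, all of this takes polynomially many arithmetic operations in $N$ and $B$.

### 4.4. Setting the Price

Let $y_t$ be the money spent in round $t$ minus $\rho$. Let $H=\Lambda^{C_1}\gamma B$ for a large constant $C_1$. The algorithm keeps a sorted list of prices, and a *gap* is the interval between two neighbours in this list.

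> **Algorithm 1: Trial-and-Hire**
>
> Shuffle the workers. Start with the list $\{0,1\}$ and the price $1$. Repeat the following, halting as soon as no worker remains or less than $L$ money is left.
>
> 1. Play rounds at the current price, using (4), until the sum of $y_t$ over this *run* is at least $H$ or at most $-H$.
> 2. In the first case, move to the next higher price. In the second, move to the next lower price, or stay if the price is $0$.
> 3. If the gap just crossed has width $w$ and has now been crossed $2/w$ times, add its midpoint to the list. The two new gaps start with no crossings.

Nothing is bought at price $1$, so a run there never ends upwards. There are at most $N$ runs, so all prices lie in a fixed dyadic grid of at most $N+1$ points.

## 5. Performance Analysis

Our main result is the following.

**Theorem 1.** *On every pool, the regret of Trial-and-Hire is $\tilde O(\gamma B)$. Using an upper confidence algorithm instead when $\sqrt{NB}<\gamma B$, we obtain regret*

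$$\tilde O\left(\min\left\{\sqrt{NB},\ B(KL/B)^{1/d},\ \sqrt{KB}\,L^{d/4}\right\}\right).$$

We use two standard inequalities.

**Theorem 2.** *(a) Let $\bar X$ be the average of $j$ values in $[0,1]$, sampled independently or without replacement from a population with mean $a$. Then each of the events $|\bar X-a|>\sqrt{\Lambda/j}$ and $|\sqrt{\bar X}-\sqrt a|>\sqrt{\Lambda/j}$ has probability at most $2e^{-\Lambda}$.*

*(b) Let $Z_t$ be adapted with $|Z_t|\le1$, and let $\mathbb E_t$ denote expectation given the past. With probability at least $1-e^{-x}$, every partial sum satisfies $\sum(Z_t-\mathbb E_tZ_t)\le\sum\mathbb E_tZ_t^2+x$.*

Part (a) follows from Hoeffding [15, Theorems 1 and 4], as relative entropy dominates squared Hellinger distance. Part (b) follows from $e^z\le1+z+z^2$ for $|z|\le1$ and the maximal inequality for nonnegative supermartingales.

Give each worker an infinite stream of ratings in advance. Call it *typical* if, for every $j\le2L$, its first $j$ ratings and their counts $x$ satisfy

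$$|s_j-gj|\le\sqrt{\Lambda j},\qquad |\sqrt{x_a}-\sqrt{j\theta_a}|\le\sqrt\Lambda\quad\text{for all }a.$$

A stream is atypical with negligible probability.

For $0\le j\le L_k$, define the *localisation* $j^\lambda$ as follows. It is $j$ if the trial does not close within $j$ tasks, $L_k$ if the worker is accepted within $j$ tasks, and the closing time otherwise. Applied to a rule $\tau$, this gives a local rule $\tau^\lambda$.

The proof rests on five lemmas. The first three hold at every price.

**Lemma 3.** *On a typical stream, $gj\le(g-\gamma)j^\lambda+4\sqrt\Lambda\,\gamma j$.*

**Lemma 4.** *There are $\tilde O(Kn^{d/2})$ cells of scale $n$. Moreover, $KLn^{d/2-1}=O(\gamma^2B)$ for every scale, and hence $\sum_Q\varepsilon_n^2L/\gamma=\tilde O(\gamma B)$.*

**Lemma 5.** *If a worker is near a cell of scale $n$, then $|g|\le\varepsilon_n$. Moreover, there are weights $w_z\ge0$ such that $\sum_zw_z\kappa_z\le\theta^{\otimes n}$ pointwise and $1-\sum_zw_z$ is negligible.*

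**Lemma 6.** $\mathrm{OPT}\le N\nu+\tilde O(\gamma B)$.

For the last lemma, let $U_t$ and $C_t$ be defined like $U$ and $C$, but for the $r_t=N-t+1$ workers not met before round $t$. Let $\lambda_t$ be the price in that round, and put $\bar y_t=C_t(\tau_t)-\rho$.

**Lemma 7.** *Outside an event of negligible probability, the following hold, with bounds that do not depend on $C_1$. All partial sums of $y_t-\bar y_t$ are at most $7\Lambda\gamma B$ in absolute value. There are $\delta_t\ge0$, whose sum over the rounds at any one price is $\tilde O(\gamma B)$, such that*

$$\nu+\lambda_t\bar y_t-\delta_t\ \le\ U_t(\tau_t)\ \le\ \nu+\lambda^*\bar y_t+\delta_t.$$

**Proof of Lemma 3.** The claim is clear if $j^\lambda=j$.

If $j^\lambda>j$, the worker was accepted at some time $i\le\lceil\gamma^{-2}\rceil$. Then $g\ge\sqrt{\Lambda/i}\ge\gamma$, and so $(g-\gamma)j\le(g-\gamma)j^\lambda$.

If $j^\lambda<j$, the trial closed without acceptance before $L_k$. Either $g\le0$, or it closed at $i=\lceil\gamma^{-2}\rceil$ and $g\le3\sqrt{\Lambda/i}\le3\sqrt\Lambda\gamma$. In both cases $g(j-j^\lambda)+\gamma j^\lambda\le4\sqrt\Lambda\gamma j$. □

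**Proof of Lemma 4.** Fix $k$ and $n$. At the cost of a factor $m!$, relabel the grades so that $q_1\ge\dots\ge q_m$. Then $q_1+1\ge\sqrt{n/m}$. Each $q_a$ determines $n\theta'_a$ to within $O(\sqrt n)$.

If $m\le3$, the other coordinates leave $O(1)$ choices for $q_1$. This gives $O(n)$ cells.

If $m\ge4$, fix $q_3,\dots,q_m$. Since $v_1\ne v_2$, the constraints on the sum and the mean of $\theta'$ confine $n\theta_1'$ and $n\theta_2'$ to intervals of length $O(\sqrt{\Lambda n})$. This leaves $O(\sqrt\Lambda)$ choices for $q_1$ and $O(\sqrt{\Lambda n}/(1+q_3))$ for $q_2$. The total is

$$\sum_{q_3\le\sqrt n}(1+q_3)^{m-3}\,O\!\left(\frac{\Lambda\sqrt n}{1+q_3}\right)=O\left(\Lambda n^{(m-2)/2}\right).$$

For the second claim, use $n\le4\gamma^{-2}$ if $\gamma^d=KL/B$, and use $n\le2L$ if $\gamma^2=KL^{d/2}/B$. □

**Proof of Lemma 5.** Let $\theta'$ be as in the definition of the cell. Then $|\theta_a-\theta'_a|\le2|\sqrt{\theta_a}-\sqrt{\theta'_a}|\le8\sqrt{\Lambda/n}$, so $|g|\le(8m+5)\sqrt{\Lambda/n}\le\varepsilon_n$.

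A sequence with counts $y$ has probability $\prod_a\theta_a^{y_a}$, and typical counts lie in $\prod_aJ_a$. It therefore suffices to approximate each function $y\mapsto\theta_a^y$ on $J_a$ from below, with relative error at most $e^{-\Lambda}$, by a nonnegative combination of $\mathcal F_a$. Multiplying these combinations and normalising gives the weights.

For indicators the representation is exact. In the other case, put $u=\ln(t_a/\theta_a)$ and $y^+=\max J_a$. Then $0\le u\le24\sqrt\Lambda/q_a$ and $0\le y^+-y\le16q_a\sqrt\Lambda$, and

$$\theta_a^y=e^{-uy^+}\sum_{i\ge0}\frac{u^i}{i!}\,t_a^y\,(y^+-y)^i.$$

Truncate the series at $1000\Lambda$. The relative error is the probability that a Poisson variable with mean at most $384\Lambda$ exceeds $1000\Lambda$, which is below $e^{-\Lambda}$. □

For a worker near $Q$, we define $w_{z,\zeta}=w_z(1+\zeta g/\varepsilon_n)/2$. For other workers, we set this vector to zero.

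**Proof of Lemma 6.** Fix any algorithm, list the workers in random order, and use the price $\lambda^*$.

*Step 1: records.* A worker's *dossier* is a sequence of symbols. It consists of the class, the ratings until the trial closes and, upon acceptance, a sign $\zeta$. The sign is drawn with mean $g/\varepsilon_n$ (clipped to $[-1,1]$), where $n$ is the scale of the closing time. We assign scale $1$ to the class and scale $n$ to the sign.

The worker's *record* is the prefix of the dossier that the algorithm uncovers, with the sign included whenever acceptance is reached. A record determines $T$ and $G$ by (2), and both are zero if no task is bought. If the algorithm buys $j$ tasks from the worker, then $T=j^{\lambda^*}$.

Let $\bar P$ be the law of the record at a uniformly random position, and let $\bar T=\mathbb E_{\bar P}T$. Typical streams cause no clipping, so Wald's identity shows that $G$ and $gT$ have the same expectation. Since at most $B$ is spent, Lemma 3 bounds the expected utility by

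$$\lambda^*B+4\sqrt\Lambda\gamma B+N\left(\mathbb E_{\bar P}G-\gamma\bar T\right). \tag{5}$$

The law $\bar P$ factorises into probabilities of continuing after a prefix $\omega$, and laws $\bar p(\cdot|\omega)$ of the next symbol given that the record continues. Let $p(\cdot|\omega)$ be the law of the next symbol in the dossier of a single random member of the pool. Define

$$I_n=\sum_\omega\bar P(\text{the record continues after }\omega)\ \mathrm{KL}\big(\bar p(\cdot|\omega)\,\|\,p(\cdot|\omega)\big),$$

where the sum is over prefixes whose next symbol has scale $n$. We claim that

$$NI_n=\tilde O(Kn^{d/2}). \tag{6}$$

*Step 2: labels.* Fix $n$, and call the symbols of scale at most $n$ the *short dossier*. We show that its law, for each worker, is a mixture of $\tilde O(Kn^{d/2})$ laws shared by all workers and one private law of negligible weight.

If $\lambda^*c_k\ge1$, the dossier is just the class. Otherwise, let $n'\le n$ be the least scale with $|g|\ge3\sqrt{\Lambda/n'}$, or let $n'=n$ if there is none. Then $|g|\le5\sqrt{\Lambda/n'}$, so the worker is near a cell of scale $n'$. If $n'<n$, a typical trial closes by time $n'$.

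For each pair $(z,\zeta)$ of that cell, generate ratings from $\kappa_z$. Upon acceptance at scale $n''\le n'$, generate a sign with mean $\zeta\varepsilon_{n'}/\varepsilon_{n''}$. Discard the sequences that do not complete the short dossier. By Lemma 5, the mixture of these measures with weights $w_{z,\zeta}$ lies below the true law and misses negligible mass. Normalising them gives the shared laws, and the remainder gives the private law. Lemma 4 bounds the number of shared laws.

*Step 3: proof of (6).* Let each worker independently draw a *label* $\ell$, naming a component of its mixture. Draw the short dossier from that component. Draw the remaining ratings and any later sign from their true conditional law, given the worker and the short dossier. Let $M_\ell$ be the number of workers with label $\ell$, and let $\bar M_\ell=\mathbb EM_\ell$.

Condition on the label of every worker. Consider the transcript of all classes, purchased ratings and uncovered signs. Augment it by disclosing a position's label, and then its worker's identity, when its short dossier is completed.

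This transcript is produced from the sequence of labels at the $N$ positions by a fixed random mechanism. Short dossiers are drawn independently from their labels, and each disclosed identity is uniform among the undisclosed workers with that label.

As a reference, feed the same mechanism independent labels with probabilities $\bar M_\ell/N$. If no worker with a disclosed label remains, use an arbitrary fixed continuation for that position. Under the reference law, each new symbol of a short dossier has law $p(\cdot|\omega)$ given the entire past transcript.

The true label sequence is the reference sequence conditioned on the event $\mathcal E$ that its counts are $(M_\ell)$. By data processing, the divergence between the two transcripts is at most $-\ln P_{\rm ref}(\mathcal E)$. Apply the chain rule, keep only the terms for symbols of scale $n$, and average over the workers' labels. Since $\bar p(\cdot|\omega)$ is the average of the predictive laws in those terms, convexity gives

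$$NI_n\le\mathbb E[-\ln P_{\rm ref}(\mathcal E)].$$

A multinomial is a conditioned product of Poisson laws, so $P_{\rm ref}(\mathcal E)\ge\prod_\ell e^{-\bar M_\ell}\bar M_\ell^{M_\ell}/M_\ell!$. We have $\ln M!\le M\ln M-M+2\ln(1+M)$. Also $\mathbb EM_\ell^2\le\bar M_\ell^2+\bar M_\ell$, so Jensen's inequality under the size-biased law gives

$$\mathbb E\left[M_\ell\ln(M_\ell/\bar M_\ell)\right]\le\bar M_\ell\ln(1+1/\bar M_\ell)\le\min\left\{1,\bar M_\ell^{1/2}\right\}.$$

Therefore

$$NI_n\le\sum_\ell\left(\min\{1,\bar M_\ell^{1/2}\}+2\ln(1+\bar M_\ell)\right).$$

Each shared label contributes $O(\Lambda)$, and the private labels contribute $O(1)$ together. This proves (6).

*Step 4: one scale at a time.* Let $P_n$ be the record law that uses the continuation probabilities of $\bar P$, the laws $\bar p$ for symbols of scale at most $n$, and $p$ for the rest. At prefixes that $\bar P$ never reaches, it stops unless a sign is due. At the largest scale, $P_n=\bar P$. The law $P_{1/2}$, which uses $p$ throughout, is that of a rule applied to one random worker. Hence $\mathbb E_{P_{1/2}}G\le V(\lambda^*)$.

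The chain rule gives $\mathrm{KL}(P_n\|P_{n/2})=I_n$ and $\mathrm{KL}(\bar P\|P_n)\le\bar I:=\sum_{n'}I_{n'}$. Since $\|\sqrt P-\sqrt{P'}\|_2^2\le\mathrm{KL}(P\|P')$ and $T\le L$, the triangle inequality yields, for every $n$ including $1/2$,

$$(\mathbb E_{P_n}T^2)^{1/2}\le\sqrt{L\bar T}+L\sqrt{\bar I}.$$

Let $G_n=G-s_{\lfloor n/2\rfloor}$ if the record has more than $n/2$ ratings, and $G_n=0$ otherwise. Then $|G_n|\le2\varepsilon_nT$, and $G-G_n$ has the same law under $P_n$ and $P_{n/2}$. By Cauchy–Schwarz,

$$\mathbb E_{P_n}G-\mathbb E_{P_{n/2}}G\le4\varepsilon_n\sqrt{I_n}\left(\sqrt{L\bar T}+L\sqrt{\bar I}\right).$$

By (6) and Lemma 4, $\varepsilon_n^2I_n=\tilde O(\gamma^2\rho/L)$. As $n\le4\gamma^{-2}$, we also have $\bar I=\tilde O(\rho/L)$. Summing over scales gives

$$\mathbb E_{\bar P}G\le V(\lambda^*)+\tilde O\left(\gamma\sqrt{\rho\bar T}+\gamma\rho\right)\le V(\lambda^*)+\gamma\bar T+\tilde O(\gamma\rho).$$

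Substituting this into (5) and using (1) completes the proof. □

**Proof of Lemma 7.** Let $\mathbb E_t$ condition on everything before round $t$, including the identities of the workers already met. Then $\bar y_t=\mathbb E_ty_t$.

Let $X_t\in[0,L]$ be the money spent in round $t$. Theorem 2(b) with $Z_t=-X_t/(2L)$ gives

$$\sum_tC_t(\tau_t)\le2B+4L\Lambda\le6\Lambda B. \tag{7}$$

With $Z_t=\pm X_t/\sqrt{LB}$, it then bounds the partial sums of $y_t-\bar y_t$ by $7\Lambda\sqrt{LB}\le7\Lambda\gamma B$.

The remaining estimates hold simultaneously for all grid prices and $\lambda^*$, by a union bound.

*Step 1: linear structure.* For a local rule, a cell $Q$ and any one worker, we claim that

$$\sum_{o\in Q}\left|\mathbb EY(o)-\pi_\tau(o)\langle w,\phi(o)\rangle\right|\quad\text{is negligible.}$$

If the worker is not near $Q$, a typical trial does not end in $Q$. If the worker is near $Q$, the claim follows from Lemma 5 and two observations. First, the conditional mean of $s_{T(x)}$ is $s(x)+(T(x)-|x|)g$. Second, typical streams cause no clipping, since they have $|s_{T(x)}|\le5\sqrt{\Lambda/|x|}\,T(x)\le\varepsilon_nT(x)$.

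For each cell, let $\bar w$ and $\bar w_t$ be the averages of $w$ over the whole pool and the remaining pool. Put $f(o)=\langle\bar w,\phi(o)\rangle$ and $f_t(o)=\langle\bar w_t,\phi(o)\rangle$. For local rules,

$$(U-\lambda C)(\tau)=\sum_o\pi_\tau\psi f,\qquad (U_t-\lambda C_t)(\tau)=\sum_o\pi_\tau\psi f_t.$$

The expected number of tasks on the remaining pool is $T_t(\tau)=\sum_o\pi_\tau Tf_t$, and $T_t(\tau)\le C_t(\tau)$.

*Step 2: the shrinking pool.* By Theorem 2(a), the square roots of corresponding coordinates of $\bar w_t$ and $\bar w$ differ by at most $\sqrt{\Lambda/r_t}$. Put $h_t=|\sqrt{f_t}-\sqrt f|$. Minkowski's inequality and (3) give, for every local rule,

$$\sum_{o\in Q}\pi_\tau h_t^2\le D\Lambda/r_t. \tag{8}$$

Since $|f_t-f|\le2h_t\sqrt{f_t}+h_t^2$ and $\gamma\le\varepsilon_n$, we have $|\psi||f_t-f|\le\gamma Tf_t+2(\varepsilon_n^2L/\gamma)h_t^2$. By Lemma 4,

$$|(U_t-\lambda C_t)(\tau)-(U-\lambda C)(\tau)|\le\gamma T_t(\tau)+\tilde O(\gamma B)/r_t. \tag{9}$$

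Apply Lemma 3 to $\tau_t$ at the price $\lambda^*$, and then apply (9) to its localisation. The terms in $\gamma T_t$ cancel, leaving

$$(U_t-\lambda^*C_t)(\tau_t)\le V(\lambda^*)+4\sqrt\Lambda\gamma\,C_t(\tau_t)+\tilde O(\gamma B)/r_t. \tag{10}$$

*Step 3: confidence.* Fix a price and a cell, and restrict all sums to them. Write $\pi_t=\pi_{\tau_t}$. By (3), $\sum_o\pi_t\|\phi\|_2\le D\le\beta$. Since $\sigma_t\ge b_t$, it follows that

$$\operatorname{tr}(A_{t+1}-A_t)\le\sqrt{\operatorname{tr}A_t},\qquad \operatorname{tr}\big(A_t^{-1}(A_{t+1}-A_t)\big)=\beta^{-2}\sum_o\pi_t\frac{b_t^2}{\sigma_t}\le1.$$

Thus $\operatorname{tr}A_t\le(\sqrt D+N)^2$. Also, $\ln\det A_t$ increases in each round by at least half the second trace. Hence

$$\sum_t\sum_o\pi_t\,b_t^2/\sigma_t=\tilde O(1). \tag{11}$$

We prove by induction that $\|\hat w_t-\bar w\|_{A_t}\le\beta$. This implies $|\hat f_t-f|\le b_t$ and $f\le\sigma_t\le f+2b_t$. We have

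$$A_t(\hat w_t-\bar w)=\Xi_t-\bar w,\qquad\text{where}\quad\Xi_t=\sum_{t'<t}\sum_o\frac{(Y_{t'}-\pi_{t'}f)\,\phi}{\sigma_{t'}}.$$

Take a net of the Euclidean unit ball with mesh $1/(2(\sqrt D+N))$ and at most $e^{D\Lambda}$ points. For $u$ in the net, put $a_t(o)=\langle u,\phi(o)\rangle/\sigma_t(o)$ while $\|u\|_{A_t}\le2$, and $a_t=0$ afterwards. Then $|a_t|\le1$.

The variable $Z_t=\sum_oa_tY_t$ satisfies $|Z_t|\le1$ and $Z_t^2\le\sum_oa_t^2Y_t$. Using $|f_t-f|\le2h_t\sqrt f+h_t^2$ and $f_t\le2f+2h_t^2$, we get

$$\mathbb E_tZ_t+\mathbb E_tZ_t^2-\sum_o\pi_tfa_t\le\sum_o\pi_t\left(3fa_t^2+4h_t^2\right).$$

Apply Theorem 2(b) with $x=(D+1)\Lambda$ to every point of the net. Suppose that the induction hypothesis holds before round $t$ and that $\|u\|_{A_t}\le2$. Then $\sum_{t'<t}\sum_o\pi_{t'}fa_{t'}^2\le\|u\|_{A_t}^2\le4$. Together with (8), this gives $\langle u,\Xi_t\rangle\le5D\Lambda^2$.

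Every vector of unit $A_t$-norm lies within $A_t$-distance $1/2$ of the net. Hence $\|\Xi_t\|_{A_t^{-1}}\le10D\Lambda^2$. As $\|\bar w\|_2\le1$, the induction is complete.

*Step 4: optimism.* Let $\tau^*$ attain $\nu$ in (1). By Lemma 3, its localisation at $\lambda_t$ has $U-\lambda_tC\ge\nu-\lambda_t\rho-4\sqrt\Lambda\gamma\rho$. Since $\tau_t$ maximises (4),

$$(U-\lambda_tC)(\tau_t)\ge\nu-\lambda_t\rho-4\sqrt\Lambda\gamma\rho-2\sum_o\pi_t|\psi|b_t. \tag{12}$$

From $\sigma_t\le f+2b_t\le f+\sigma_t/2+2b_t^2/\sigma_t$, we obtain $\sigma_t\le4f_t+4h_t^2+4b_t^2/\sigma_t$. Therefore

$$2|\psi|b_t\le\gamma T\sigma_t+\frac{\varepsilon_n^2T}\gamma\frac{b_t^2}{\sigma_t}\le4\gamma Tf_t+\frac{\varepsilon_n^2L}\gamma\left(4h_t^2+\frac{5b_t^2}{\sigma_t}\right).$$

By (7), (8), (11) and Lemma 4, the last term of (12) sums to $\tilde O(\gamma B)$ over the rounds at one price.

The lower inequality of the lemma now follows from (12) and (9), and the upper one from (10) and (1). We take $\delta_t$ to be the sum of their error terms. The remaining errors sum to $\tilde O(\gamma B)$ by (7), $\sum_t\rho\le B$ and $\sum_t1/r_t\le\Lambda$. □

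**Proof of Theorem 1.** We work on the event of Lemma 7. Choose $C_1$ so that $H\ge28\Lambda\gamma B$ and the $\delta_t$ at any one price sum to at most $H/4$. The lemma gives

$$(\lambda_t-\lambda^*)\bar y_t\le2\delta_t.$$

Over a run that ends upwards, $\sum\bar y_t\ge H/2$. Over one that ends downwards, $\sum\bar y_t\le-H/2$.

Suppose that a gap $(a,b)$ of width $w$ is split. Its crossings alternate in direction, so at least $1/w$ runs at price $a$ ended upwards. If $a>\lambda^*$, summing over these runs gives $(a-\lambda^*)H/(2w)\le H/2$. Hence $a\le\lambda^*+w$, and likewise $b\ge\lambda^*-w$. At most four gaps of each dyadic width are therefore split. Only $O(\Lambda)$ gaps and prices ever occur, and $\sum_t\delta_t=O(\Lambda H)$.

Since $\sum_t|y_t|\le2B$, at most $2B/H$ runs are completed. Each has total $\pm H$ up to an error of $L$, and these errors sum to at most $2BL/H\le2H$. The unfinished run has total at most $H$ in absolute value.

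Now pair the upward and downward crossings of each gap. Apart from the errors above, a pair contributes $0$ to $\sum y_t$ and $-wH$ to $\sum\lambda_ty_t$. A gap has at most $1/w$ pairs and one unpaired crossing. Downward runs at price $0$ decrease the first sum and do not affect the second. Thus

$$\sum_ty_t\le O(\Lambda H),\qquad\sum_t\lambda_ty_t\ge-O(\Lambda H).$$

Let $t_0$ be the number of rounds played. If $t_0<N$, more than $B-L$ was spent, so $(N-t_0)\rho\le\sum_ty_t+L$. Since $\nu\le\rho$ and $L\le H$, we have $t_0\nu\ge N\nu-O(\Lambda H)$ in all cases.

Finally, $\mathbb E\sum\lambda_t\bar y_t=\mathbb E\sum\lambda_ty_t$. The expected utility is therefore

$$\mathbb E\sum_{t\le t_0}U_t(\tau_t)\ge N\nu-O(\Lambda H),$$

and Lemma 6 gives the first claim.

The bound $\tilde O(\sqrt{NB})$ is standard, and we include the argument for completeness. Give each worker an index, equal to the minimum of $1$ and all past values of the empirical mean after $j$ tasks plus $\sqrt{\Lambda/j}$. Always use the unexhausted worker with the largest ratio of index to cost, and stop when that task is unaffordable. Let $\lambda$ be the ratio at that moment.

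On typical streams, every worker with $g>0$ has been exhausted, and the $j$-th task of any worker was bought only if $g\ge-O(\sqrt{\Lambda/j})$. The unspent money, multiplied by $\lambda$, is at most $1$. The sum of the means of the purchased tasks is thus at least

$$\lambda B+\sum_{\text{workers}}L_k\max\{g,0\}-1-O(\sqrt{\Lambda NB}).$$

The first two terms bound the expected utility of every algorithm. □

## 6. Lower Bounds

We now show that these rates cannot be improved, even with one class, unit costs and integer $B$. The bounds hold already against an employer who knows only the population from which the workers are drawn.

**Theorem 8.** *Let $m\ge4$ and $\Lambda^{50}\le L\le B\le NL/\Lambda^{50}$. Every algorithm has, on some pool, regret at least*

$$\Lambda^{-O(1)}\min\left\{\sqrt{NB},\ B(L/B)^{1/d},\ \sqrt B\,L^{d/4}\right\}.$$

**Theorem 9.** *Let $m\ge2$ and $N\ge B$, and let $L$ and $B/L$ exceed a sufficiently large constant. Every algorithm has, on some pool, regret $\Omega(\sqrt{LB})$.*

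In both proofs the workers are independent draws from a population. By Section 3.2, it suffices to exhibit a gap to a policy that knows the population. An algorithm uses at most $B$ workers and unused workers are interchangeable, so we may assume $N\le B$. This changes neither the hypotheses nor the bounds, with $\Lambda$ kept fixed.

The idea behind Theorem 8 is that rating distributions with a common mean form a set of dimension $m-2$. A worker's position in this set can reveal, to someone who knows the population, whether a longer trial is worthwhile.

**Proof of Theorem 8.** Let $\alpha=\min\{\sqrt{N/B},(L/B)^{1/d}\}$, $s=\Lambda^{-6}$ and $N'=\lfloor N/\Lambda^3\rfloor$. We distinguish two cases.

- *Case A:* $\alpha\ge\Lambda^{30}/\sqrt L$. Put $\Delta=\alpha\Lambda^{-20}$, $n_2=\lceil\Lambda^2/\Delta^2\rceil$, $n_0=\lceil sn_2\rceil$ and $q=\Lambda n_2/L$.
- *Case B:* otherwise. Put $n_2=0$, $n_0=\lfloor L/\Lambda^7\rfloor$, $q=1$ and $\Delta=\Lambda^{-6}(L+B/M)^{-1/2}$.

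In both cases, let

$$M=\left\lceil(\sqrt{n_0}/\Lambda^2)^d\right\rceil,\qquad f=\frac{16B}{LN'sq}.$$

Substitution shows that $q\le1$, $f\le1$ and $M\ge\Lambda^{32}$. In Case A, $M\ge\Lambda^{32}B/L$. In Case B, $M\ge(L/\Lambda^{12})^{d/2}$. In both cases, $\Delta B$ is at least $\Lambda^{-O(1)}$ times the minimum in the theorem. We prove a gap of $\Delta B/4$.

*The population.* Let $\mu_0$ be the mean of the uniform rating distribution. Consider the $d$-dimensional plane of distributions with mean $\mu_0$. In a small fixed ball of this plane around the uniform distribution, choose $M$ *sites* at mutual distance at least $\Lambda/\sqrt{n_0}$. Choose also a *filler* distribution in the plane, at constant distance from the ball. Mark each site independently with probability $s$.

Given the marks, a worker is a filler with probability $1-f$, and otherwise belongs to a uniformly random site. At a marked site, the worker is *good* with probability $q$. A good worker's distribution is the site shifted orthogonally to the plane, within the simplex, to have mean $\mu_0+\Delta$. Other workers at a site have the site's distribution.

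The expected utility of any algorithm is at most $\mu_0B$ plus $\Delta$ times the expected number of tasks given to good workers. Equality holds if the whole budget is spent.

*A policy that knows the marks.* Examine the first $N'$ workers in turn. Use $\lceil\Lambda^2\rceil$ ratings to recognise fillers, and $n_0$ more to identify the site of any other worker. At marked sites, use $n_2$ more to decide whether the worker is good. Buy all tasks from good workers, and spend any final remainder arbitrarily.

By Theorem 2(a), these tests err with negligible probability. Their expected total cost is at most

$$N'\lceil\Lambda^2\rceil+N'f(n_0+sn_2)=O(B/\Lambda).$$

The number of good workers among the $N'$ has mean $\chi=16B/L\ge16$ and variance at most $\chi+\chi^2/(sM)$. By the inequalities of Markov and Chebyshev, with probability at least $0.8$ the tests are correct and cost at most $B/4$, and there are at least $B/L$ good workers. The policy then gives at least $3B/4$ tasks to good workers. In expectation, it gives them at least $B/2$.

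It remains to show that an algorithm that does not know the marks gives them $O(B/\Lambda)$ tasks. We tell it every worker's site. The log-likelihood ratio of one rating, for good against not good, is $O(\Delta)$ and has mean $O(\Delta^2)$. By Hoeffding's inequality, the likelihood ratio of a fixed number of at most $2(\Lambda\Delta)^{-2}$ ratings therefore exceeds $e$ with probability $e^{-\Omega(\Lambda^2)}$, under either law.

*Case A.* The expected number of good workers who share a site with another good worker is at most $N^2f^2q^2s/M=O(\Lambda^{-20}B/L)$. They receive $O(B/\Lambda)$ tasks in expectation.

Now fix a worker. Condition on all sites, the algorithm's coins, and the types and streams of the other workers. The number $\tau$ of tasks given to this worker is then a stopping time for its own stream. If no other worker at its site is good, the site is marked with conditional probability at most $s$. This worker is then good with conditional probability at most $sq$.

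Let $n_1=\lceil(\Lambda\Delta)^{-2}\rceil\le L$. For $j<n_1$, the likelihood bound gives

$$P_{\rm good}(\tau>j)\le e\,P_{\rm not}(\tau>j)+\mathbf 1\{\tau>0\}/L.$$

Summing over $j$ and using $\tau\le(L/n_1)\min\{\tau,n_1\}$, we get $\mathbb E_{\rm good}\tau\le(4L/n_1)\,\mathbb E_{\rm not}\tau$. Workers who are not good receive at most $B$ tasks in total. Hence the remaining good workers receive, in expectation, at most

$$\frac{sq}{1-sq}\cdot\frac{4L}{n_1}\cdot B\le\frac{8s\Lambda n_2}{n_1}B\le\frac{16B}\Lambda.$$

*Case B.* Reveal all $NL$ ratings as well. A site has at most $32\Lambda^9B/(LM)$ workers in expectation. By the Chernoff bound, except with negligible probability, every site has at most $\Lambda^{10}(L+B/M)=(\Lambda\Delta)^{-2}$ ratings.

The likelihood bound then shows that, except with negligible probability, every site is marked with posterior probability at most $3s$. The algorithm thus gives $O(sB)$ tasks to good workers in expectation.

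Averaging over the marks yields a population with the required gap. □

**Proof of Theorem 9.** Let $\alpha=c\sqrt{L/B}$ for a small constant $c$. In the two populations $\pm$, a worker always receives the top grade with probability $(1\pm\alpha)/(3L)$, and always receives the bottom grade with probability $1/3$. Otherwise, the worker receives these two grades with equal probability.

Score the two grades as $\pm1/2$. The utility is at most $(v_1+v_m)B/2$ plus $(v_m-v_1)$ times the score, with equality if the budget is spent.

By Wald's identity, we may score each task by its mean. A worker who is tried then contributes at most $L/2$, $-1/2$ or $0$, according to type. The average of these bounds is $\pm\alpha/6$. An algorithm that tries $W$ workers therefore has expected score at most $\pm(\alpha/6)\mathbb E_\pm W$.

In population $+$, keep each worker until the first bottom grade or the task limit. This attains the bounds above, except on the last worker, and uses at most $3$ tasks per worker on average. Its expected score is at least $\alpha B/18-L/2$.

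In population $-$, keep a worker to the limit exactly when the first grade is the top one. This also attains the bounds except on the last worker, and uses at least $L/6$ tasks per worker on average. Its expected score is at least $-2\alpha B/L-L/2$.

The divergence between the two laws of the types of $B$ workers is $O(B\alpha^2/L)=O(c^2)$. By Pinsker's inequality, $|\mathbb E_+W-\mathbb E_-W|\le B/12$ for small $c$. The two gaps in score sum to at least

$$\alpha B\left(\frac1{18}-\frac1{72}-\frac2L\right)-L=\Omega(\sqrt{LB}).\qquad\square$$

## 7. Conclusions and Future Work

Task limits were introduced in [21] as a practical constraint. We have shown that they also make a strong form of optimality attainable. They force even an informed employer to find many good workers, and this repetition lets an uninformed employer learn how to search. For four or more grades, Theorems 1 and 8 determine the cost of that learning up to logarithmic factors. For two or three grades, Theorems 1 and 9 do so for large pools. Some limit is necessary: with $L=B$ and a large pool, Theorem 8 gives regret $B/\Lambda^{O(1)}$.

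Several questions remain. We have not determined the rate for two or three grades when $N\ll B$, nor shown that the dependence on the number of classes is tight. Our logarithmic factors are large, so the algorithm would need tuning and empirical evaluation before practical use. Finally, the analysis relies on each worker's ratings being identically distributed. It would be valuable to know whether similar guarantees hold for workers who improve or tire.
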